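# Communication-Constrained Learning: from Blackboard to One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from users who each hold one independent record and may each send $b$ bits. A blackboard protocol can return to its users in any order, while a sequential protocol hears from each user once. We ask how many users a sequential protocol needs in order to replace a blackboard protocol with $n$ users. Known techniques lose a factor exponential in $b$. We show that this loss is unavoidable for reproducing the transcript, even when records are short, but that it disappears for learning and testing. If records have $d$ bits, then $O(n^3d^2/\delta^4)$ sequential users, with the same budget $b$, match the risk of any blackboard protocol up to $\delta$ on every distribution. The two models therefore have the same polynomially learnable problems at every budget. We also give a testing problem for which $\Omega(n^2d/b)$ sequential users are necessary.

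## 1 Introduction

*Communication-constrained protocols* learn from data that is spread among users, each of whom may reveal only a few bits about its record. They have been studied for parameter estimation (Zhang et al., 2013; Braverman et al., 2016), distribution learning and testing (Barnes et al., 2020; Acharya et al., 2022), and supervised learning (Shamir, 2014; Steinhardt et al., 2016). A typical example is a server that trains a classifier on examples stored on phones, where an example is much larger than the upload allowance of a phone.

Two models of interaction are standard. In the *blackboard* model, users write on a public board, and a user can spend part of its budget, read the replies, and write again. In the *sequential* model, each user reads the earlier messages, sends one message, and leaves. The first describes phones that stay connected throughout training, and the second describes phones that connect once.

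The sequential model is easier to deploy, and some general lower bound methods apply only to it (Acharya et al., 2022, 2023). This raises a basic question: can a problem be learnable with polynomially many users on a blackboard, and yet require superpolynomially many users sequentially, with the same budget per user?

For small budgets the answer is no. Steinhardt et al. (2016) simulate protocols that extract $b$ bits per example by statistical queries with tolerance exponentially small in $b$. Sequential users can answer such queries, which gives a polynomial relation when $b$ is logarithmic. To our knowledge, the question has been open for all larger budgets short of the record length. The closest other work concerns local differential privacy. There, Joseph et al. (2019) give a sequential simulation whose overhead is governed by a parameter called compositionality. Joseph et al. (2020) refute a conjectured polynomial relation between the two private models, using a search problem with extremely long records.

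We answer the question for every budget. We first examine the natural approach, which is to reproduce the distribution of the blackboard transcript. Rejection sampling does this with fewer than $n2^b$ users in expectation. We prove that $\Omega(2^b)$ users can be necessary, even for a constant-error approximation and records of $\mathrm{poly}(b)$ bits. So no simulation of transcripts can give a polynomial relation.

Our main result is that the *risk* can nevertheless be matched at polynomial cost. For any bounded loss and records of $d$ bits, $O(n^3d^2/\delta^4)$ sequential users come within $\delta$ of the risk of the blackboard protocol, simultaneously for all distributions. The bound does not depend on the budget, the number of rounds, or the hypothesis class. The record length can be replaced by the information radius of the family of distributions. For binary classification with a known marginal this gives $O(n^3/\delta^4)$ users on any domain. The conversion also preserves other per-user constraints, such as privacy. It concerns sample complexity only, and we make no claim about running time.

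Finally, we show that the overhead must grow with both $n$ and $d$. There is a testing problem with $b=O(\log(nd))$ for which $\Omega(n^2d/b)$ sequential users are required.

The proof of the main result combines three known tools. The first is an inequality of Jayram (2009), brought to statistical estimation by Braverman et al. (2016), which compares two product distributions by changing one user at a time. The second is the fact that conditioning on a few exchangeable variables makes the others nearly independent (Montanari, 2008; Raghavendra and Tan, 2012; Brandão and Harrow, 2013). A related entropy argument was recently applied to many-round quantum measurements (arXiv:2612.27178). The third is the method of bounding a Bayesian error by accumulated information and then applying the minimax theorem (Russo and Van Roy, 2016; Bubeck et al., 2015). The new step is to charge the information in the sequential messages to an unobserved sample of polynomial size. This sample is large enough to make the users nearly independent, and small enough that little can be learned about it.

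Section 2 sets up the models. Section 3 treats the reproduction of transcripts. Section 4 gives the polynomial conversion and its lower bound, and Section 5 applies it to learning, testing and estimation. Section 6 concludes. Deferred proofs appear in Appendix A.

## 2 Definitions

Write $[n]=\{1,\ldots,n\}$. Total variation distance, Kullback–Leibler divergence and mutual information are denoted by $\mathrm{TV}$, $\mathrm{KL}$ and $I$, the last two in nats. Records belong to a measurable space $\mathcal X$. They are drawn independently from an unknown member $P$ of a family $\mathcal P$.

A *blackboard protocol* $\Pi$ for $n$ users has a public coin, which is written on the board at the start, and a private coin for each user. The coins are independent and take finitely many values. At each step the board determines whether the protocol halts and, if not, which user writes next. That user appends one bit, which is a measurable function of its record, its private coin and the board. The number of steps is bounded. The final board is the *transcript*, and any answer of the protocol is a function of it. The protocol has *budget* $b$ if no user ever writes more than $b$ bits. For a distribution $\lambda$ on $\mathcal X^n$, let $\Pi(\lambda)$ be the law of the transcript when the records are drawn from $\lambda$.

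For a partial or final board $\pi$, let $c(\pi)$ be the probability of its public coin. Let $f_i(\pi,x)$ be the probability that user $i$, holding $x$ and shown the relevant prefixes of $\pi$, writes all the bits attributed to it in $\pi$. Put $f_i(\pi,P)=\mathbb E_{x\sim P}f_i(\pi,x)$. If the records are independent with laws $P_1,\ldots,P_n$, then

$$\mathbb P[\text{the board passes through }\pi]=c(\pi)\prod_{i=1}^n f_i(\pi,P_i).\tag{1}$$

In a *sequential protocol*, a coordinator uses public randomness and the earlier messages to choose a channel for the next user. The user applies this channel to its record, sends the result, and is not contacted again. The protocol has budget $b$ if all messages lie in $\{0,1\}^b$. As usual, only the bits sent by users are charged.

**Definition 2.1.** Fix $i\in[n]$ and records $x_{-i}=(x_l)_{l\ne i}$. The *slice* of $\Pi$ at $(i,x_{-i})$ is the channel that maps $x$ to the transcript of $\Pi$ on $(x_1,\ldots,x_{i-1},x,x_{i+1},\ldots,x_n)$.

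If $\Pi$ has budget $b$, one sequential user can apply a slice with $b$ bits. The coordinator publishes $x_{-i}$, the public coin and the other users' coins. The user runs $\Pi$ locally and sends its own bits, padded to length $b$. These bits determine the transcript.

Slices inherit other constraints too. If $\Pi$ is locally differentially private, then by definition each slice is a private channel with the same parameters. If $\Pi$ reads only a few attributes of each record, so does each slice. Since coins and boards range over finite sets, a record can induce only finitely many behaviors, so $\Pi$ has finitely many distinct slices.

A *loss of order* $m\ge0$ is a measurable function $\ell(\pi,y)\in[0,1]$ of a transcript $\pi$ and of $y\in\mathcal X^m$. If a protocol $\mathcal S$ outputs a transcript $\pi$, its *risk* is $R_\ell(\mathcal S,P)=\mathbb E\,\ell(\pi,Y)$, where $Y\sim P^m$ is independent of the run. For instance, the classification error of the hypothesis computed from $\pi$ is the risk of a loss of order one.

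Throughout, $D$ is a finite number that satisfies

$$D\ \ge\ \max\Big\{1,\ \inf_Q\sup_{P\in\mathcal P}\mathrm{KL}(P\,\|\,Q)\Big\}.$$

The second term is the information radius of $\mathcal P$. If $P$ is drawn from a finitely supported prior on $\mathcal P$ and $z\sim P$, then $I(P;z)\le\mathbb E\,\mathrm{KL}(P\|Q)$ for every $Q$. Hence

$$I(P;z)\le D.\tag{2}$$

For the family of all distributions on $d$-bit records, taking $Q$ uniform allows $D=d$. For examples with a known marginal and arbitrary binary labels, taking $Q$ with uniform labels allows $D=1$.

## 3 Reproducing the transcript

A user who has left can be replaced by a new user who would have written the same bits. Resampling conditioned on the history was used by Sabato and Hess (2016) for pool-based algorithms and by Joseph et al. (2019) for private protocols. The next theorem adapts it to bit budgets. The waiting time is bounded as in Sabato and Hess (2016), by canceling the probability of each history against its reciprocal.

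**Theorem 3.1.** *Let $\Pi$ have $n$ users and budget $b$. There is a sequential protocol with budget $b$ which, for every $P$, outputs a transcript with law $\Pi(P^n)$ and uses at most $n(2^b-1)$ users in expectation.*

*Proof.* Suppose that the current board is $\pi$ and that user $i$ writes next. A new user takes the role of $i$ with a fresh private coin. If it would have written the bits of $i$ in $\pi$, it sends the next bit. Otherwise it sends "pass", and another user is tried. Two bits suffice for this message, and if $b=1$ nobody passes.

The next bit equals $a$ with probability $f_i(\pi a,P)/f_i(\pi,P)$, which agrees with (1). The expected number of users tried is $1/f_i(\pi,P)$.

Let $T_{i,j}$ be the set of boards at which user $i$ writes next and has already written $j$ bits. By (1), the expected number of users spent on these boards is at most

$$\sum_{\pi\in T_{i,j}}c(\pi)\prod_{l\ne i}f_l(\pi,P).$$

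This is the expected number of boards in $T_{i,j}$ that are consistent with the public coin and with the records and coins of the other users. Such a board is determined by the $j$ bits of user $i$, so the sum is at most $2^j$. Summing over $i\in[n]$ and $0\le j<b$ proves the claim. ∎

### 3.1 A lower bound for reproducing the transcript

The factor $2^b$ cannot be removed. In the construction, each user has a name and a secret function. The users first announce their names, and then each evaluates its function on the list of all the names. A sequential user can reveal only a few values of its function, and must choose them before the later names are known.

A *search problem* assigns a set of valid answers to each $P\in\mathcal P$. The following theorem is proved in Appendix A.

**Theorem 3.2.** *Let $n\ge2$, $K=2^{b-1}\ge8n^2$ and $B\ge b$. There is a search problem on records of $O(n^2bB)$ bits with the following properties.*

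1. *A blackboard protocol with $n$ users and budget $b$ finds a valid answer with probability at least $15/16$, for every $P\in\mathcal P$.*
2. *Every sequential protocol with budget $B$ and at most*
$$\Big(\frac{K^{n-1}}{2^{15}nB}\Big)^{1/n}$$
*users finds a valid answer with probability less than $3/4$, for some $P\in\mathcal P$.*

In particular, such a sequential protocol cannot approximate $\Pi(P^n)$ within total variation $1/8$ for all $P$. For $n=2$ and $B=b$ the bound is $\Omega(2^{b/2}/\sqrt b)$. For $n=B=b\ge11$ it is $\Omega(2^b)$, which matches Theorem 3.1 up to a factor $O(b)$.

## 4 A sequential protocol with polynomially many users

Checking an answer in Theorem 3.2 requires an exponentially large table of facts about $P$. A loss of small order sees $P$ only through a few records. We now show that an observer with limited information about $P$ cannot tell the blackboard transcript from one produced by polynomially many sequential users.

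### 4.1 A protocol for a known prior

Suppose first that $P$ is drawn from a known, finitely supported prior $\alpha_0$ on $\mathcal P$. Algorithm 1 places each arriving user among $n-1$ simulated users, whose records are drawn from the current posterior mean. At a random time it stops and runs $\Pi$ on simulated users only.

**Algorithm 1** (input: $\Pi$, prior $\alpha_0$, integer $N$)

1. Draw $\tau$ uniformly from $\{0,\ldots,N-1\}$. Below, $\mu_t:=\sum_P\alpha_t(P)\,P$.
2. For $t=0,\ldots,\tau-1$:
   - Draw $i$ uniformly from $[n]$, and draw $x_{-i}\sim\mu_t^{n-1}$.
   - Let the next user apply the slice at $(i,x_{-i})$. Call the result $\pi$, and set $M_{t+1}=(i,\pi)$.
   - Set $\alpha_{t+1}(P)\propto\alpha_t(P)f_i(\pi,P)$. If all these weights vanish, keep $\alpha_t$.
3. Output $\hat\pi\sim\Pi(\mu_\tau^n)$.

By (1), $\alpha_t$ is the posterior of $P$ given $H_t:=(M_1,\ldots,M_t)$.

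The analysis needs the following inequality of Jayram (2009); see also Braverman et al. (2016). Appendix A includes its short proof. Let $\Pi_i(\nu,\mu)$ be the law of the transcript when the records are independent, user $i$ draws from $\nu$, and all other users draw from $\mu$.

**Lemma 4.1.** *For every blackboard protocol $\Pi$ and all distributions $\nu,\mu$ on $\mathcal X$,*

$$\mathrm{TV}\big(\Pi(\nu^n),\Pi(\mu^n)\big)^2\le4\sum_{i=1}^n\mathrm{KL}\big(\Pi_i(\nu,\mu)\,\|\,\Pi(\mu^n)\big).$$

In the next theorem, $V$ represents what the observer knows about $P$. Apart from the choice of $N$, the algorithm does not depend on $V$.

**Theorem 4.2.** *Let $P\sim\alpha_0$ and $\pi^*\sim\Pi(P^n)$, and let $\hat\pi$ be the output of Algorithm 1 on records from $P$. Let $V$ be a random variable that is independent of both runs given $P$, with $I(V;P)\le A$. If $\delta\in(0,1)$ and*

$$N\ge\frac{16nA}{\delta^2}+\frac{16n^3D^2}{\delta^4},$$

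*then the laws of $(V,\hat\pi)$ and $(V,\pi^*)$ are within total variation $\delta$.*

*Proof.* Let the loop continue for all $N$ steps, which does not affect the output. Let $z,z_1,z_2,\ldots$ be additional records from $P$, independent of each other and of everything else given $P$. The protocol never sees them. For $j\ge0$ define

$$Z_j=(z_1,\ldots,z_j),\qquad W_{t,j}=(H_t,V,Z_j),$$
$$\nu_{t,j}=\mathbb E[P\mid W_{t,j}],\qquad \lambda_{t,j}=\mathbb E[P^n\mid W_{t,j}].$$

Thus, given $W_{t,j}$, one fresh record has law $\nu_{t,j}$ and $n$ fresh records have law $\lambda_{t,j}$. Put $s=\lfloor n^2D/\delta^2\rfloor+1$. Let $\overline{\mathbb E}$ denote expectation combined with averaging over $t\in\{0,\ldots,N-1\}$ and $j\in\{0,\ldots,s-1\}$.

Given $W_{t,j}$, the transcript $\pi^*$ has law $\Pi(\lambda_{t,j})$. Given $W_{t,j}$ and $\tau=t$, the output has law $\Pi(\mu_t^n)$. The variable $V$ is part of $W_{t,j}$, and $\tau$ is independent of $W_{t,j}$. By convexity of total variation, the distance in the theorem is therefore at most

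$$\overline{\mathbb E}\,\mathrm{TV}\big(\Pi(\lambda_{t,j}),\Pi(\mu_t^n)\big)\le\overline{\mathbb E}\,\mathrm{TV}(\lambda_{t,j},\nu_{t,j}^n)+\overline{\mathbb E}\,\mathrm{TV}\big(\Pi(\nu_{t,j}^n),\Pi(\mu_t^n)\big).\tag{3}$$

We bound each term on the right by $\delta/2$.

**The first term.** Fix $t$ and let $a_j=I(W_{t,j};z)$. Since $z$ is independent of $W_{t,j}$ given $P$, data processing and (2) give $0\le a_j\le D$. The chain rule and the exchangeability of the additional records give

$$\mathbb E\,\mathrm{KL}(\lambda_{t,j}\|\nu_{t,j}^n)=\sum_{l=1}^{n-1}I(z_{j+l+1};z_{j+1},\ldots,z_{j+l}\mid W_{t,j})=\sum_{l=1}^{n-1}(a_{j+l}-a_j).$$

For each $l$,

$$\sum_{j=0}^{s-1}(a_{j+l}-a_j)=\sum_{j=s}^{s+l-1}a_j-\sum_{j=0}^{l-1}a_j\le lD.$$

Hence $\overline{\mathbb E}\,\mathrm{KL}(\lambda_{t,j}\|\nu_{t,j}^n)\le n^2D/(2s)\le\delta^2/2$. By the inequalities of Pinsker and Jensen, the first term of (3) is at most $\delta/2$.

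**The second term.** Fix $j$, and consider the message $M_{t+1}=(i,\pi)$. Given $W_{t,j}$, the index $i$ is uniform and the arriving record has law $\nu_{t,j}$, so $\pi\sim\Pi_i(\nu_{t,j},\mu_t)$. Given $H_t$ alone, the arriving record has law $\mu_t$, so $\pi\sim\Pi(\mu_t^n)$ for every $i$. Therefore

$$I(M_{t+1};V,Z_j\mid H_t)=\frac1n\sum_{i=1}^n\mathbb E\,\mathrm{KL}\big(\Pi_i(\nu_{t,j},\mu_t)\,\|\,\Pi(\mu_t^n)\big).$$

By Lemma 4.1,

$$\mathbb E\,\mathrm{TV}\big(\Pi(\nu_{t,j}^n),\Pi(\mu_t^n)\big)^2\le4n\,I(M_{t+1};V,Z_j\mid H_t).\tag{4}$$

The variables $H_N,V,z_1,\ldots,z_j$ are independent given $P$. Hence

$$\sum_{t=0}^{N-1}I(M_{t+1};V,Z_j\mid H_t)=I(H_N;V,Z_j)\le I(P;V,Z_j)\le A+jD.$$

Averaging (4) and using $j\le n^2D/\delta^2$, we obtain

$$\overline{\mathbb E}\,\mathrm{TV}\big(\Pi(\nu_{t,j}^n),\Pi(\mu_t^n)\big)^2\le\frac{4n}{N}\Big(A+\frac{n^2D^2}{\delta^2}\Big)\le\frac{\delta^2}4.$$

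By Jensen's inequality, the second term of (3) is at most $\delta/2$. ∎

### 4.2 A protocol for all distributions

We next remove the prior. The resulting guarantee compares the two protocols on each distribution separately, so it is stronger than a comparison of worst-case risks.

**Theorem 4.3.** *Let $\Pi$ be a blackboard protocol with $n$ users, let $\ell_1,\ldots,\ell_k$ be losses of order $m$, and let $\delta\in(0,1)$. There is a sequential protocol $\mathcal S$ with at most*

$$N=\Big\lceil\frac{16n(\ln k+mD)}{\delta^2}+\frac{16n^3D^2}{\delta^4}\Big\rceil$$

*users, each of whom applies one slice of $\Pi$, such that*

$$R_{\ell_j}(\mathcal S,P)\le R_{\ell_j}(\Pi,P)+\delta\qquad\text{for all }P\in\mathcal P,\ j\in[k].$$

*In particular, if $\Pi$ has budget $b$, then so does $\mathcal S$.*

*Proof.* A pure strategy maps the results of the earlier slices either to the next slice or to an output transcript, and uses at most $N$ slices. There are finitely many pure strategies, so their mixtures form a compact simplex. Algorithm 1 is such a mixture, as one sees by fixing the random choices of its coordinator.

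For a mixture $\sigma$, let $g(\sigma,P,j)=R_{\ell_j}(\sigma,P)-R_{\ell_j}(\Pi,P)$. This is affine in $\sigma$, so the set $C_{P,j}=\{\sigma:g(\sigma,P,j)\le\delta\}$ is closed.

Take a finite set $F\subseteq\mathcal P\times[k]$ and any distribution of a pair $(P,J)$ on $F$. Draw $Y\sim P^m$, and set $V=(J,Y)$. Applying (2) conditionally on $J$ gives

$$I(V;P)=I(J;P)+I(Y;P\mid J)\le\ln k+mD.$$

Let $\sigma$ be Algorithm 1 with the law of $P$ as its prior. Since $\ell_J(\pi,Y)$ is a $[0,1]$-valued function of $(V,\pi)$, Theorem 4.2 gives $\mathbb E\,g(\sigma,P,J)\le\delta$.

This holds for every distribution on $F$. By von Neumann's minimax theorem, $\bigcap_{(P,j)\in F}C_{P,j}$ is nonempty. By compactness, the intersection of all the sets $C_{P,j}$ is nonempty, and any of its members can serve as $\mathcal S$. ∎

### 4.3 A lower bound for matching the risk

The number of sequential users cannot be bounded in terms of $n$ alone, even when the answer is a single bit. The construction uses polynomial key predistribution (Blom, 1984; Blundo et al., 1992). A user holds a row or a column of one of about $n^2$ bivariate polynomials. The task is to decide whether rows and columns agree where they cross. A blackboard protocol finds a crossing pair and returns to both users. A sequential protocol cannot return, and it learns almost nothing until it has heard about $d/b$ users of the same polynomial. The proof appears in Appendix A.

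**Theorem 4.4.** *Let $n\ge8$ and let $r\ge2$ be even. Put $a=\lceil4\log_2(32n^2r^2)\rceil$, $d=ra$ and $b=3a$. There are disjoint families $\mathcal P_0,\mathcal P_1$ of distributions on records of at most $2d$ bits with the following properties.*

1. *A blackboard protocol with $n$ users and budget $b$ distinguishes $\mathcal P_0$ from $\mathcal P_1$ with error probability at most $1/8$.*
2. *If $b\le B\le d/(16\log_2n)$, then every sequential protocol with budget $B$ and error probability at most $1/3$ requires more than $n^2d/(2^{14}B)$ users.*

Take $B=b$. For $n=8$ and large $r$, a constant number of blackboard users do the work of $\Omega(d/\log d)$ sequential users. For $r=2\lceil24\log_2n\rceil$, the gap is at least quadratic in $n$, although records have only $O(\log^2n)$ bits.

## 5 Learning, testing and estimation

We now apply Theorem 4.3 to the standard statistical tasks.

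**Theorem 5.1.** *Let $\Pi$ be a blackboard protocol with $n$ users and budget $b$, and let $\delta\in(0,1)$. In each case below, a sequential protocol with budget $b$ and at most $\lceil32n^3D^2/\delta^4\rceil$ users has the stated guarantee for every $P\in\mathcal P$.*

1. *(Learning.) Suppose that $\Pi$ outputs a hypothesis from an arbitrary class, evaluated by a loss in $[0,1]$. The sequential protocol outputs a hypothesis from the same class, whose expected population loss exceeds that of $\Pi$ by at most $\delta$.*
2. *(Testing.) Suppose that $\Pi$ accepts or rejects. The acceptance probabilities of the two protocols differ by at most $\delta$.*
3. *(Estimation.) Let $\theta$ map $\mathcal P$ to an arbitrary metric space. Suppose that for every $P\in\mathcal P$, the output of $\Pi$ is within $\rho$ of $\theta(P)$ with probability at least $1-\beta$. The sequential output is within $3\rho$ of $\theta(P)$ with probability at least $1-3\beta-\delta$.*

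*Proof.* In each case the sequential protocol computes its answer from its output transcript in the same way as $\Pi$.

For part 1, use one loss of order one, namely the loss of the hypothesis on a fresh record. For part 2, use two losses of order zero, the indicators of acceptance and of rejection.

For part 3, let $\hat\theta(\pi)$ be the estimate computed from $\pi$. For $y\in\mathcal X^n$, let $\ell(\pi,y)$ be the probability that $\hat\theta(\pi)$ is farther than $2\rho$ from the estimate of an independent run of $\Pi$ on $y$. The triangle inequality gives $R_\ell(\Pi,P)\le2\beta$, so the sequential risk is at most $2\beta+\delta$. The estimate of the independent run is within $\rho$ of $\theta(P)$ except with probability $\beta$. A union bound gives the claim.

In all three cases $\ln k+mD\le nD$, so the number of users in Theorem 4.3 is at most $\lceil32n^3D^2/\delta^4\rceil$. ∎

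Part 1 answers the question posed in the introduction. Consider a learning problem on $d$-bit examples, and any budget $b=b(d)$. Expected excess risk $\epsilon$ is attainable with $\mathrm{poly}(d,1/\epsilon)$ users on a blackboard if and only if it is attainable with $\mathrm{poly}(d,1/\epsilon)$ sequential users. This covers realizable and agnostic learning, proper and improper learning, and stochastic optimization with bounded losses. Consequently, every superpolynomial lower bound for sequential protocols on such a problem also holds for blackboard protocols.

Some loss in the radius is unavoidable in part 3. Take the search problem of Theorem 3.2, and form a metric space whose points are the distributions and the answers. Put a distribution at distance $1$ from its valid answers and at distance $3$ from the other answers. Put all other pairs of distinct points at distance $2$, and let $\theta(P)=P$. The blackboard protocol attains radius $1$. A point at distance less than $2$ from $P$ is either a valid answer or $P$ itself, and so it solves the search problem. Thus no polynomial conversion can replace the factor $3$ by a factor smaller than $2$.

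## 6 Conclusions

Under communication constraints, the value of returning to a user depends on the task. For reproducing transcripts and for general search problems, it can be exponential in the budget, even with short records. For learning and testing, and for estimation up to a factor of three, it is at most polynomial in the number of users and the record length.

We have not determined the degree of this polynomial. For testing with constant error, the worst case lies between $\Omega(n^2d/\log(nd))$ and $O(n^3d^2)$. It also remains open which problems admit a computationally efficient conversion, since ours uses posterior distributions and the minimax theorem.

## A Additional proofs

Both lower bounds rest on two lemmas. The first uses the standard moment method for limited independence (see Bellare and Rompel, 1994).

**Lemma A.1.** *Let $\lambda,\lambda'$ be distributions on a finite space with $\lambda'\le\Lambda\lambda$, and let $r\ge2$ be even. Let $(Y_w)_{w\in S}$ be finitely many random variables that are $r$-wise independent under $\lambda$. Write $\lambda_w,\lambda'_w$ for the two laws of $Y_w$. Then*

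$$\sum_{w\in S}\mathrm{TV}(\lambda'_w,\lambda_w)\le\Lambda^{1/r}\sqrt{r|S|}.$$

*Proof.* Choose sets $E_w$ with $\lambda'_w(E_w)-\lambda_w(E_w)=\mathrm{TV}(\lambda'_w,\lambda_w)$, and let

$$T=\sum_{w\in S}\big(\mathbb I[Y_w\in E_w]-\lambda_w(E_w)\big).$$

The sum in the lemma equals $\mathbb E_{\lambda'}T\le(\mathbb E_{\lambda'}T^r)^{1/r}\le(\Lambda\,\mathbb E_\lambda T^r)^{1/r}$.

The moment $\mathbb E_\lambda T^r$ is unchanged if the $Y_w$ are made fully independent. In that case let $T'$ be an independent copy of $T$. Jensen's inequality gives $\mathbb ET^r\le\mathbb E(T-T')^r$. Now $T-T'$ is a sum of $|S|$ independent symmetric variables in $[-1,1]$. Their odd moments vanish, and their even moments are at most those of a standard Gaussian. Hence $\mathbb E(T-T')^r\le(r-1)!!\,|S|^{r/2}\le(r|S|)^{r/2}$. ∎

In both constructions, $P$ is specified by a table whose entries are independent and uniform under the prior. A record consists of a uniformly random *header*, which points to one entry, and a *payload*, which is determined by the header and that entry.

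Since we average over the prior, we may fix all coins and assume that the sequential protocol is deterministic. In this appendix, $H_t$ denotes the headers and messages of the first $t$ users. Given a parameter $\kappa$, call the $t$'th message *rare* if its probability, conditioned on $H_{t-1}$ and the $t$'th header, is less than $2^{-\kappa}$.

**Lemma A.2.** *For a deterministic sequential protocol with budget $B$, the following hold.*

1. *Each message is rare with probability at most $2^{B-\kappa}$.*
2. *Given $H_t$, the entries are independent. Step $t$ changes only the conditional law of the entry to which the $t$'th header points.*
3. *If $H_t$ contains no rare message, and at most $k$ of its headers point to a given entry, then the conditional law of that entry is at most $2^{\kappa k}$ times the uniform law.*

*Proof.* Part 1 holds because there are at most $2^B$ messages. The $t$'th header is independent of the table and of $H_{t-1}$. Given this header and $H_{t-1}$, the message is a function of one entry. Observing it therefore conditions only that entry, which proves part 2 by induction. If the message is not rare, this conditioning multiplies each probability by at most $2^\kappa$, which proves part 3. ∎

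**Proof of Theorem 3.2.** Set $\kappa=B+b+4$, $r=2n\kappa$ and $L=128r$. Since $K\ge32$, we have $b\ge6$ and $\kappa\le3B$.

Identify $[K]^n$ with the field of size $K^n=2^{n(b-1)}$. The table contains, for each name $u\in[K]$, a polynomial $p_u$ of degree less than $r$ over this field. Let $\phi_u(w)$ be the first bit of $p_u(w)$. Under the uniform prior, the bits $(\phi_u(w))_w$ are unbiased and $r$-wise independent. A record is $(u,p_u)$ with $u$ uniform, and it has $(b-1)(1+rn)=O(n^2bB)$ bits. A valid answer is a tuple $w\in[K]^n$ of distinct names, together with the bits $\phi_{w_1}(w),\ldots,\phi_{w_n}(w)$.

On the blackboard, the users write their names, which form a tuple $w$. Each user then writes its bit at $w$. This takes $b$ bits per user. The names are distinct with probability at least $1-n^2/(2K)\ge15/16$, which proves part 1.

For part 2, let the number $N$ of sequential users satisfy the stated bound. Then $N^n\le K^{n-1}/(32L)$ and $N\le K$. Let $u_t$ be the name of user $t$. Say that $w$ is *exposed for $u$ at time $t$* if the law of $\phi_u(w)$ given $H_t$ is farther than $1/8$ from uniform in total variation.

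Consider the tuples of distinct names that contain $u_t$ and are exposed for $u_t$ at time $t$. Let $S_t$ be the set of these tuples if there are at most $L$ of them, and let $S_t=\emptyset$ otherwise. Define three events, all determined by $H_N$.

- $E_1$: some message is rare. By Lemma A.2, $\mathbb P[E_1]\le N2^{-b-4}\le1/32$.
- $E_2$: some name occurs at least $n$ times. We have $\mathbb P[E_2]\le K(N/K)^n\le1/32$.
- $E_3$: for some $t$ and some $w\in S_t$, all the names in $w$ other than $u_t$ occur after time $t$. The later names are independent of $H_t$, so $\mathbb P[E_3]\le NL(N/K)^{n-1}\le1/32$.

Suppose that none of these events occurs. By Lemma A.2, the conditional law of each $p_u$ is at all times at most $2^{\kappa n}=2^{r/2}$ times uniform. By Lemma A.1, any set $S$ of tuples that are exposed for one name at one time satisfies $|S|/8\le\sqrt{2r|S|}$, so $|S|\le L$. Hence the second case in the definition of $S_t$ never applies.

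Let $w$ be the tuple in the answer, whose names we may assume to be distinct. Suppose that at time $N$ it is exposed for all of its names. Let $t$ be the first time at which it is exposed for one of them. By Lemma A.2 that name is $u_t$, so $w\in S_t$, and $w$ is not yet exposed for its other names. The conditional laws of their entries must change later, so all of these names occur after time $t$. This is the event $E_3$, a contradiction.

Thus one of the required bits is within $1/8$ of uniform given $H_N$, and the answer is valid with conditional probability at most $5/8$. The success probability, averaged over the prior, is at most $5/8+3/32<3/4$. ∎

**Proof of Lemma 4.1.** We follow Jayram (2009). For $S\subseteq[n]$, let the users in $S$ draw from $\nu$ and the others from $\mu$, independently. Let $\psi_S$ be the unit vector of square roots of the resulting transcript probabilities, and put $e(S)=\|\psi_S-\psi_\emptyset\|^2$.

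For disjoint $S$ and $T$, equation (1) gives $\psi_S(\pi)\psi_T(\pi)=\psi_\emptyset(\pi)\psi_{S\cup T}(\pi)$ for every $\pi$. Hence $\|\psi_S-\psi_T\|^2=e(S\cup T)$.

Let $S_1,\ldots,S_p$ be disjoint, with $p$ even. Any vectors $v_1,\ldots,v_p$ satisfy $\sum_{i<j}\|v_i-v_j\|^2\le p\sum_i\|v_i\|^2$. Taking $v_i=\psi_{S_i}-\psi_\emptyset$ gives

$$\sum_{i<j}e(S_i\cup S_j)\le p\sum_ie(S_i).$$

A uniformly random perfect matching of $[p]$ contains each pair with probability $1/(p-1)$. So the sets can be merged in pairs while multiplying $\sum_ie(S_i)$ by at most $p/(p-1)$.

Start from the singletons, padded with empty sets so that their number is a power of two, and merge repeatedly. Since $\prod_{j\ge1}(1-2^{-j})\ge1/4$, we get $e([n])\le4\sum_ie(\{i\})$. The lemma follows from the standard inequalities $\mathrm{TV}(\lambda,\lambda')^2\le\|\sqrt\lambda-\sqrt{\lambda'}\|^2\le\mathrm{KL}(\lambda\|\lambda')$. ∎

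**Proof of Theorem 4.4.** Let $\mathbb F$ be the field of size $q=2^a\ge(32n^2r^2)^4$, and let $G=\lfloor n^2/64\rfloor\ge n^2/128$. The table contains, for each tag $g\in[G]$, a bivariate polynomial $F_g$ over $\mathbb F$ of degree less than $r$ in each variable.

A header consists of a tag $g$, a role ("row" or "column") and a name $u\in\mathbb F$. For $\theta\in\{0,1\}$, the distributions in $\mathcal P_\theta$ give a row user the payload $F_g(u,\cdot)$ and a column user the payload $F_g(\cdot,u)+\theta$. A header has at most $2a$ bits and a payload has $d$ bits.

On the blackboard, all users write their headers. Suppose that a row user named $u$ and a column user named $v$ share a tag $g$. The first such pair then writes $F_g(u,v)$ and $F_g(u,v)+\theta$, which reveals $\theta$. No user writes more than $3a$ bits. Each pair of users is of this kind with probability $1/(2G)$, and these events are pairwise independent. By Chebyshev's inequality, the probability that there is no such pair is at most $2G/\binom n2\le1/8$. This proves part 1.

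For part 2, let $N\le n^2d/(2^{14}B)$, and set $\kappa=B+a\le2B$ and $k=\lfloor d/(8B)\rfloor$. The assumption on $B$ gives $k\ge d/(16B)$ and $k\ge2\log_2n-1\ge\log_2(32G)$. It follows that $N\le Gk/6$. Also $N\le n^2r$.

Fix $\theta$ and draw the table uniformly. Call a history *good* if it contains no rare message and no tag occurs in it more than $k$ times. A rare message occurs with probability at most $N/q\le1/32$. Some tag occurs at least $k$ times with probability at most

$$G\Big(\frac{eN}{Gk}\Big)^k\le G2^{-k}\le\frac1{32}.$$

So $H_N$, and with it each of its prefixes, is good with probability at least $15/16$.

Condition on a good history $H_{t-1}$. By Lemma A.2, the law of each $F_g$ is at most $2^{\kappa k}\le2^{d/4}=q^{r/4}$ times uniform. Fix a tag and a role. Under the uniform law, polynomial interpolation shows that the $q$ payloads indexed by $u\in\mathbb F$ are uniform and $r$-wise independent. By Lemma A.1, their conditional distance from uniform, averaged over $u$, is at most

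$$\frac{q^{1/4}\sqrt{rq}}q=\sqrt r\,q^{-1/4}.$$

Thus, given a good history, the entire next record is within total variation $\sqrt r\,q^{-1/4}$ of a uniform record.

We finish with a step-by-step comparison, as in Kapralov et al. (2015). Consider an ideal run of the same protocol in which all records are independent and uniform. Couple it with the real run one step at a time, using a maximal coupling while the histories agree. The two histories differ with probability at most

$$\frac1{16}+N\sqrt r\,q^{-1/4}\le\frac3{32}.$$

The ideal run does not depend on $\theta$. Hence the laws of $H_N$ under $\theta=0$ and $\theta=1$ are within total variation $3/16$, and the average error probability is at least $13/32>1/3$. ∎
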